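# A Short Proof of the Error-Computation Tradeoff of OR & AND LSH with Applications in Point Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

This study gives a short proof of the main theorem behind HEPT, the efficient point transformer of Miao, Lu, Liu, Duarte, and Li. The theorem states that, on point clouds with local inductive bias, E²LSH with OR & AND constructions reduces the attention approximation error exponentially at near-linear cost. The original proof expresses the collision probability of one hash function through the error function and estimates that expression by calculus. We never compute a collision probability. Two points collide in a whole hash table exactly when a uniform point of the unit cube stays in the cube after an independent Gaussian step. Fixing the step bounds the error, and fixing the point bounds the cost. The hypotheses, bucket size, and conclusion of the theorem are unchanged. The same argument shows that, in fixed dimension, its two technical hypotheses can be dropped.

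## 1 Introduction

Particle detectors and other scientific instruments produce point clouds too large for real-time attention between all pairs of points. In such data, each point mostly interacts with a few spatial neighbors, which locality-sensitive hashing (LSH) can find cheaply (Indyk & Motwani, 1998). Miao et al. (2024) built their transformer HEPT on this observation, and Govil et al. (2025) extended it to end-to-end particle tracking. The design rests on Theorem 3.5 of Miao et al.: if several hash functions form each table (AND) and several tables are used (OR), the error decays exponentially in the computation spent, on a scale almost linear in the number of points.

The only proof of this theorem that we know is the original one. It imports an integral formula for the collision probability of one hash function (Datar et al., 2004) and evaluates it in terms of the error function. It then derives four inequalities over two ranges of distances, each by differentiating an auxiliary function and checking signs and limits. Finally, it raises the bounds to the $m$-th power to pass from one function to a table.

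In this work, we analyze a whole table at once. We write a collision as a single event involving two independent random vectors, and condition on each vector in turn. This removes the integral formula, the error function, and all four calculus arguments. The only Gaussian quantities needed are the mean absolute value and the maximum of the density. The first explains the bucket size prescribed by the theorem, and the second explains the constant $\sqrt{2\pi}$ in its hypothesis. Given the setup in Secs. 2 and 3.1, Appendix A.1 is the entire proof, and it uses no cited result.

## 2 Preliminaries

**Locality-Sensitive Hashing.** An E²LSH table (Datar et al., 2004) with $m$ hash functions and bucket size $r>0$ is the random map
$$
g(x)=\Big\lfloor \frac{Wx+b}{r}\Big\rfloor\in\mathbb Z^m,\qquad x\in\mathbb R^d .
$$
Here $W\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1)$ entries, $b$ is uniform on $[0,r)^m$ and independent of $W$, and the floor is taken coordinatewise. Points $x,y$ *collide* if $g(x)=g(y)$. OR & AND LSH uses $m_1$ independent tables, and OR-only LSH is the case $m=1$.

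**Attention Approximation.** Given points $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$ and a kernel $k$, the attention matrix is $A_{ij}=k(x_i-x_j)$. The approximation sets $\widehat A_{ij}=A_{ij}$ if $x_i,x_j$ collide in at least one table, and $\widehat A_{ij}=0$ otherwise. As in Miao et al., its error is
$$
\epsilon=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\big(\widehat A_{ij}-A_{ij}\big)^2
=\frac1{n(n-1)}\sum_{i\ne j}A_{ij}^2\,\Pr[g(x_i)\ne g(x_j)]^{m_1}. \tag{1}
$$

**Computation.** Let $V\in\mathbb R^{n\times d}$ have rows $v_j$. To obtain row $i$ of $\widehat AV$, scan the $m_1$ buckets containing $x_i$. For each $x_j$ found, evaluate $A_{ij}v_j$ and add it unless $j$ was met before. Let $F$ be the expected total number of floating point operations (FLOPs), and let
$$
q=\frac1{n(n-1)}\sum_{i\ne j}\Pr[g(x_i)=g(x_j)] .
$$
A table costs $\Theta(ndm)$ for hashing and $\Theta(d)$ for each ordered colliding pair. Including the diagonal, there are $n+n(n-1)q$ such pairs in expectation. Hence, with absolute constants,
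$$
F=\Theta\big(m_1\,dn\,(m+nq)\big). \tag{2}
$$
This agrees with the cost used by Miao et al.

**Notation.** Norms are Euclidean unless marked otherwise, and $\tilde{\mathcal O}$ hides factors polylogarithmic in $n$. The integrals $\int_0^r$ and $\int_r^\infty$ are over $[0,r]$ and $(r,\infty)$.

## 3 Error-Computation Analysis for LSH

This section states the results, and Appendix A proves them. In summary:

1. OR & AND LSH has the tradeoff found by Miao et al., under their hypotheses (Theorem 3.3).
2. In fixed dimension, local inductive bias alone gives this tradeoff (Corollary 3.4).
3. The same description of a collision gives two-sided bounds for OR-only LSH (Proposition 3.5).

The last two items are by-products and are not used to prove the first.

### 3.1 Modeling Local Inductive Bias

We adopt the setting of Miao et al. Let $\phi$ be the distribution of $\|x_i-x_j\|$ for a uniformly chosen pair $i\neq j$. Write
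$$
\Phi(t)=\int_0^t\phi(z)\,dz
$$
for the fraction of pairs at distance at most $t$.

**Definition 3.1 (Bounded-Support Kernels).** For $s>0$, a bounded-support kernel is a function $k_s:\mathbb R^d\to[0,1]$ that equals $1$ at the origin, vanishes at vectors of norm greater than $s$, and takes $\mathcal O(d)$ FLOPs to evaluate.

**Assumption 3.2 (Local Inductive Bias).** The points lie in the unit ball, and $A_{ij}=k_s(x_i-x_j)$ for a bounded-support kernel with $\Phi(s)=\tilde{\mathcal O}(1/n)$.

The cloud may also be random and independent of the tables. In that case all averages over pairs are also averaged over the cloud, and the proofs are unchanged.

### 3.2 Error-Computation Tradeoff

**OR & AND LSH.** The following is Theorem 3.5 of Miao et al., with the hidden factors made explicit in (3).

**Theorem 3.3 ($\epsilon$–$F$ Tradeoff of OR & AND E²LSH).** *Under Assumption 3.2, let $m\ge1$ be an integer such that $r=ms$ satisfies*
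$$
\Phi(r)=\tilde{\mathcal O}(1/n), \tag{H1}
$$
$$
\int_r^\infty\frac{r^m}{z^m}\,\phi(z)\,dz\le\int_0^r\Big(\sqrt{2\pi}-\frac zr\Big)^m\phi(z)\,dz. \tag{H2}
$$
*Use any number $m_1\ge1$ of tables, each with $m$ hash functions and bucket size $r$. Then, for an absolute constant $c_4>0$,*
$$
\epsilon\le\Phi(s)\exp\Big(-\frac{c_4F}{dn\,(n\Phi(r)+m)}\Big). \tag{3}
$$
*In particular,*
$$
\epsilon=\tilde{\mathcal O}\Big(\exp\Big(-\frac{c_4F}{dn\,(\operatorname{polylog}(n)+m)}\Big)\frac1n\Big).
$$

The proof shows that one table misses each relevant pair with probability at most $\sqrt{2/\pi}$, while $q\le2\Phi(r)$. Each additional table therefore shrinks the error by a constant factor at a cost of $\mathcal O(dn(n\Phi(r)+m))$.

**Fixed Dimension.** Spatial coordinates typically have two or three dimensions. In this regime neither (H1) nor (H2) has to be checked.

**Corollary 3.4.** *Fix $d$ and take $m=d+1$, $r=ms$. Under Assumption 3.2 alone, there is $c_d>0$, depending only on $d$, such that for all $m_1\ge1$,*
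$$
\epsilon\le\Phi(s)\exp\Big(-\frac{c_dF}{n\,(n\Phi(s)+1)}\Big)
=\tilde{\mathcal O}\Big(\exp\Big(-\frac{F}{n\operatorname{polylog}(n)}\Big)\frac1n\Big).
$$

**OR-only LSH.** Miao et al. contrast their main theorem with OR-only LSH (their Theorem 3.4), whose error decays only on the scale $F\sim dn^2s$. This comparison needs no collision formula either. We work in the range $r\le s$ that they analyze, and require $r\ge1/n$ so that hashing does not dominate the cost.

**Proposition 3.5 ($\epsilon$–$F$ Tradeoff of OR-only E²LSH).** *Under Assumption 3.2, let $m=1$ and $1/n\le r\le s\le2$. Suppose $\Phi(r)\le c_1r$ and $\int_r^\infty z^{-1}\phi(z)\,dz\le c_2$. Put $\beta=\frac1{n(n-1)}\sum_{i,j:\,\|x_i-x_j\|\ge s/2}A_{ij}^2$. Then*
$$
\beta\exp\Big(-\frac{c_5F}{dn^2s}\Big)\le\epsilon\le\Phi(s)\exp\Big(-\frac{c_3F}{dn^2s}\Big),
$$
*where $c_5>0$ is absolute and $c_3>0$ depends only on $c_1,c_2$.*

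Their lower-bound example consists of uniform points, the indicator kernel, and $s\asymp n^{-1/d}$. For fixed $d\ge2$, both $\beta$ and $\Phi(s)$ are then of order $1/n$.

## 4 Related Work

This section compares the proof with existing analyses and credits its ingredients.

**Analyses Through the Collision Formula.** The closest work is Appendix E of Miao et al. (2024). The theorem, the choice $r=ms$, the quantities (1) and (2), and the plan of bounding both and eliminating $m_1$ are theirs. Our contribution is the shorter route to the two collision estimates, which are not themselves new. The customary route starts from the integral of Datar et al. (2004), as do the pointwise bounds of Charikar & Siminelakis (2017). Shand & Becker (2020) control perturbations of that integral using the supremum of the density. Estimating the integral in this manner would avoid the error function, but would still require the integral formula and a passage from one function to a table. Appendix A.1 requires neither.

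**Shifted Grids and Dithering.** It is standard to view a table as a Gaussian projection followed by a partition into cubes (Andoni et al., 2018). That a uniform shift makes the position within a cell independent of the input is the basic fact of dithered quantization (Schuchman, 1964; Gray & Stockham, 1993). Our bound for close pairs is the usual shifted-grid union bound (Har-Peled, 2011), and Jacques (2015) uses the corresponding first-moment identity for quantized Gaussian projections.

For distant pairs, the independence supplies the constant that the theorem needs. Observing only that a collision forces $\|W(x-y)\|_\infty<r$ would lose a factor $2^m$, which (H2) does not absorb.

**Counting Close Pairs.** Corollary 3.4 uses a cell-counting argument of the kind found in the analysis of Rabin's closest-pair algorithm (Rabin, 1976; Karayel & Fan, 2024).

## 5 Conclusion

The tradeoff of OR & AND E²LSH follows from asking whether a Gaussian step from a uniform point leaves the unit cube. A short step stays inside with constant probability, which controls the error. A long step has low density everywhere and so rarely lands inside, which controls the computation.

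## A Theoretical Results

### A.1 Proof of Theorem 3.3

**Lemma A.1.** *If $\|x-y\|=z$, then*
$$
\text{(a)}\quad\Pr[g(x)\ne g(y)]\le\sqrt{\frac2\pi}\,\frac{mz}{r},
\qquad\qquad
\text{(b)}\quad\Pr[g(x)=g(y)]\le\Big(\frac{r}{\sqrt{2\pi}\,z}\Big)^m\quad(z>0).
$$

*Proof.* Define the position of $x$ within its cell and the step from $x$ to $y$ by
$$
U=\frac{Wx+b}{r}-g(x),\qquad T=\frac{W(y-x)}{r}\sim\mathcal N\Big(0,\frac{z^2}{r^2}I_m\Big).
$$
For every value of $W$, the shift $b$ makes $U$ uniform on $[0,1)^m$. So $U$ is independent of $T$. Since $g(y)=g(x)+\lfloor U+T\rfloor$,
$$
g(x)=g(y)\iff U+T\in[0,1)^m. \tag{4}
$$

(a) *Fix $T$.* Coordinate $\ell$ of $U+T$ leaves $[0,1)$ with probability at most $|T_\ell|$. Sum over the $m$ coordinates and use $\mathbb E|T_\ell|=\sqrt{2/\pi}\,z/r$.

(b) *Fix $U$.* Then $T$ must land in a given cube of volume one, and its density is everywhere at most $(r/(\sqrt{2\pi}\,z))^m$. ∎

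*Proof of Theorem 3.3.* **Error.** Only pairs at distance $z\le s=r/m$ contribute to (1), and $A_{ij}^2\le1$. By (a),
$$
\epsilon\le\Phi(s)\,(2/\pi)^{m_1/2}. \tag{5}
$$

**Computation.** Bound the collision probability by $1$ for $z\le r$ and by (b) for $z>r$. The right side of (H2) is at most $(2\pi)^{m/2}\Phi(r)$, so
$$
q\le\Phi(r)+(2\pi)^{-m/2}\int_r^\infty\frac{r^m}{z^m}\,\phi(z)\,dz\le2\Phi(r).
$$
By (2), $m_1\ge F/\big(Cdn(n\Phi(r)+m)\big)$ for an absolute constant $C$. Substituting in (5) gives (3) with $c_4=\ln(\pi/2)/(2C)$. The last assertion follows because $\Phi(s)\le\Phi(r)=\tilde{\mathcal O}(1/n)$ by (H1). ∎

### A.2 Proof of Corollary 3.4

*Proof.* Inequality (5) used neither (H1) nor (H2), so it remains to bound $q$. Tile $\mathbb R^d$ by half-open cubes of side $s/\sqrt d$, indexed by $u\in\mathbb Z^d$. Let $n_u$ be the number of points in cube $u$. Points in one cube are within distance $s$, so
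$$
\sum_u n_u^2\le n+n(n-1)\Phi(s).
$$

Put $w(0)=1$ and $w(v)=(m\sqrt d/\|v\|_\infty)^m$ for nonzero $v\in\mathbb Z^d$. A point in cube $u$ and a point in cube $u+v$ collide with probability at most $w(v)$. For $\|v\|_\infty\le1$ this holds because $w(v)\ge1$. Otherwise their distance is at least $\|v\|_\infty s/(2\sqrt d)$, and Lemma A.1(b) applies.

Since $m>d$, the sum $C_d=\sum_v w(v)$ is finite. By the Cauchy–Schwarz inequality,
$$
n(n-1)\,q\le\sum_v w(v)\sum_u n_un_{u+v}\le C_d\sum_u n_u^2 .
$$
Thus $nq\le C_d(2+n\Phi(s))$. By (2), $F\le C_d'\,m_1n\,(n\Phi(s)+1)$ for some $C'_d$ depending only on $d$. Substituting in (5) proves the claim. ∎

### A.3 Proof of Proposition 3.5

*Proof.* By (4), points at distance $z$ collide with probability $p(z)=\Pr[U+z\gamma/r\in[0,1)]$, where $\gamma\sim\mathcal N(0,1)$ is independent of $U$. As $[0,1)$ is an interval containing $U$, the function $p$ is non-increasing.

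Given $U$, the step $z\gamma/r$ must land in a unit interval inside $[-1,1]$. For $z\ge r$, its density there is at least $r/(\sqrt{2\pi e}\,z)$. Together with Lemma A.1(b), this gives
$$
p(z)\ge\frac{r}{5z}\quad(z\ge r),\qquad\qquad p(z)\le\frac{2r}{5z}\quad(z>0).
$$

**Computation.** All distances are at most $2$, so $q\ge p(2)\ge r/10$. Splitting the pairs at distance $r$ gives $q\le(c_1+c_2)r$. Since $nr\ge1$, (2) yields absolute constants $c,C>0$ with
$$
c\,\frac{m_1r}{s}\le\frac{F}{dn^2s}\le C(1+c_1+c_2)\,\frac{m_1r}{s}. \tag{6}
$$

**Error.** We have $p(z)\ge r/(5s)$ for $z\le s$, and $p(z)\le4r/(5s)$ for $z\ge s/2$. By convexity, $1-4t/5\ge5^{-t}$ for $t\in[0,1]$. Hence (1) gives
$$
\beta\,5^{-m_1r/s}\le\epsilon\le\Phi(s)\,e^{-m_1r/(5s)} .
$$
Combining this with (6) proves both bounds. ∎
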